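\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\K}{\mathcal K}
\newcommand{\Post}{\mathcal P}
\newcommand{\MI}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\Nor}{\mathcal N}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\law}{law}

\title{Two-Sided Error Bounds for\\ Linearized Uncertain Forward Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
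\maketitle

\begin{abstract}
The uncertainty-aware likelihood (UAL) linearizes a forward model in its nuisance parameters and integrates them out.
Shangguan and Goyal bound the resulting likelihood and posterior divergences by the mean squared linearization remainder in observation-noise units.
That bound grows like the inverse noise variance, even for remainders that the UAL covariance absorbs.
We show that the likelihood divergence equals half the mean squared remainder in the UAL precision, up to a correction controlled by the part of the remainder that the linearized measurement cannot predict.
The estimate is two-sided, has no dimension factors, and needs no additional assumptions.
Its upper bound never exceeds the earlier one, is strictly smaller outside one explicit case, and carries over to the averaged posterior divergence for every signal prior.
The lower bound is attained.
For likelihoods and posteriors alike, the upper correction is optimal within a factor of four, and its logarithmic term has the best possible coefficient.
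\end{abstract}

\section{Introduction}

A diffusion posterior sampler needs a measurement likelihood as well as a learned prior \citep{chung2023,wu2024}.
When the forward model has uncertain parameters $\psi$, the appropriate likelihood $p_{\rm marg}$ averages over them and rarely has a closed form.
\citet{sg2026} approximate it by a Gaussian, the uncertainty-aware likelihood (UAL), obtained by linearizing in $\psi$.
Its covariance $S$ is the observation-noise covariance $\Sigma_e$ plus the propagated parameter covariance.
For Gaussian $\psi$ and linearization remainder $r$, their Proposition~2 states that
\begin{equation}
 2\KL(p_{\rm marg}\Vert p_{\rm UAL})\le \E\big[r^\top\Sigma_e^{-1}r\big].
 \label{eq:old}
\end{equation}
Their Corollary~1 bounds the averaged posterior divergence in the same way.

Consider, for example, a remainder that is nearly constant and points along a direction of large parameter-induced variance.
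It barely changes the distribution of the measurement, because that distribution is already broad in this direction.
Inequality (\ref{eq:old}) nevertheless compares the remainder with the observation noise alone.
In the Gaussian-deblurring experiments of \citet{sg2026}, the two variances differ by a factor above $10^4$.
An upper bound also cannot establish that a linearization is inaccurate.

We instead measure the remainder in the UAL precision and prove that
\[
 -V\;\le\;2\KL(p_{\rm marg}\Vert p_{\rm UAL})-\E\big[r^\top S^{-1}r\big]\;\le\;T\Big(1+\log\frac{\Delta}{T}\Big).
\]
Here $\Delta=\E[r^\top(\Sigma_e^{-1}-S^{-1})r]$, so (\ref{eq:old}) is the same upper estimate with $\Delta$ on the right.
The quantities $V$ and $T\le\min\{V,\Delta\}$ are weighted mean squared errors for predicting $r$ from the linearized measurement (Proposition~\ref{prop:main}).
They are small relative to the right side of (\ref{eq:old}) when the remainder is smooth and the measurement identifies the parameters well.
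For a scalar measurement with one parameter, nonzero sensitivity, and bounded curvature, the dependence on the noise level $\sigma$ improves from $\sigma^{-2}$ to $\log(1/\sigma)$ (Corollary~\ref{cor:smooth}).

The upper bound transfers to the posterior for any signal prior.
For a Gaussian prior and fixed sensitivity, we also obtain a two-sided posterior estimate (Corollary~\ref{cor:post}).
Finally, no bound in terms of $T$ and $\Delta$ can lower our correction by more than $3T$, or by more than a factor of four (Proposition~\ref{prop:sharp}).

\section{Background and Related Work}

\paragraph{Approximate likelihoods in inverse problems.}
Approximation-error modeling absorbs forward-model discrepancy into Gaussian noise \citep{kaipio2007}.
\citet{cvetkovic2023} bound the divergence between posteriors that treat model error in different ways, and \citet{schneider2026} choose the error moments to minimize averaged posterior divergence.
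\citet{helin2020} bound the error of a Laplace approximation to the posterior.
Our setting is that of \citet{sg2026}, in which the Gaussian approximation applies to the nuisance-marginal likelihood.
We know of no sharper guarantee for UAL than (\ref{eq:old}).

\paragraph{Linearization error in filtering.}
\citet{morelande2013} compute the divergence between the joint law of a state and a measurement and its Gaussian approximation.
With matched moments it equals $\frac12\log\det(I+\Sigma_e^{-1}\Omega)$, where $\Omega$ is the covariance of the regression remainder; see also \citet[Eq.~(12)]{raitoharju2016}.
Inequality (\ref{eq:old}) also comes from a joint divergence.
We quantify the reduction in divergence when the parameters are marginalized.
This improves the log-determinant bound on the marginal as well (Remark~\ref{rem:slr}).

\paragraph{Entropy bounds from adapted shifts.}
Bounding relative entropy by the energy of an adapted drift goes back to \citet{follmer1985}; see also \citet{lehec2013}.
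\citet[Lemma~2]{emz2020} spread each increment of a martingale discrepancy over the remaining time.
Our Lemma~\ref{lem:shift} is a discrete, matrix-weighted form of their argument.
We apply it along a filtration of repeated linearized measurements and keep the observation noise for the last step.
This gives a derivative-free bound that never exceeds (\ref{eq:old}).
The logarithm comes from integrating the smaller of two estimates, as in the HSI inequality of \citet{lnp2015}.

\paragraph{Mutual information in Gaussian channels.}
Our lower bound uses the I--MMSE identity \citep{gsv2005} and the joint concavity of mutual information in the signal-to-noise ratios \citep{payaro2009}.
We interpolate between the linearized and exact measurement channels.
A similar interpolation gives replica-symmetric bounds in matrix estimation \citep{kxz2016}.

\section{Method}

\subsection{Forward model and remainder statistics}

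Let $x$ be the signal and let $y=\mathcal A(x,\psi)+e\in\R^m$ be the measurement.
The parameters have law $q=\Nor(\mu,\Sigma_\psi)$ with $\Sigma_\psi\succeq0$, and the noise has law $\Nor(0,\Sigma_e)$ with $\Sigma_e\succ0$.
The variables $x,\psi,e$ are independent.
At fixed $x$ and reference $\psi_0$, put $J=D_\psi\mathcal A(x,\psi_0)$ and $\bar y=\mathcal A(x,\psi_0)+J(\mu-\psi_0)$.
Define
\[
 r=r_x(\psi)=\mathcal A(x,\psi)-\bar y-J(\psi-\mu),\qquad
 y_\lin=\bar y+J(\psi-\mu)+e .
\]
Then $y=y_\lin+r$ has law $p_{\rm marg}(\cdot\mid x)$, and $y_\lin$ has law
\[
 p_{\rm UAL}(\cdot\mid x)=\Nor(\bar y,S),\qquad S=\Sigma_e+J\Sigma_\psi J^\top .
\]
Except in Corollary~\ref{cor:smooth}(b), our bounds allow any vector $\bar y$ and matrix $J$ in these definitions.
We write
\[
 \K=2\KL\big(p_{\rm marg}(\cdot\mid x)\,\Vert\,p_{\rm UAL}(\cdot\mid x)\big).
\]

Let $\|v\|_M^2=v^\top Mv$.
Let $H=\Sigma_e^{-1}-S^{-1}\succeq0$ be the precision that UAL removes, and let $\hat r=\E[r\mid y_\lin]$ at fixed $x$.
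The remainder statistics are
\begin{equation}
\begin{gathered}
 N=\E\|r\|^2_{\Sigma_e^{-1}},\qquad C=\E\|r\|^2_{S^{-1}},\qquad \Delta=\E\|r\|_H^2=N-C,\\
 V=\E\|r-\hat r\|^2_{\Sigma_e^{-1}},\qquad T=\E\|r-\hat r\|^2_H .
\end{gathered}
\label{eq:stats}
\end{equation}
They satisfy $T\le V\le N$ and $\Delta-T=\E\|\hat r\|_H^2\ge0$.
Inequality (\ref{eq:old}) reads $\K\le N$.

Factor $\Sigma_\psi=FF^\top$ with $F$ of full column rank $d$, and set $U=\Sigma_e^{-1/2}JF$.
Denote the eigenvalues of $U^\top U$ by $s_1^2,\dots,s_d^2$, with extremes $s_{\min}^2$ and $s_{\max}^2$.
Given $y_\lin$, the parameters are Gaussian with covariance $F(I+U^\top U)^{-1}F^\top$.
If $\psi'$ is a conditionally independent copy of $\psi$, then $T=\frac12\E\|r_x(\psi)-r_x(\psi')\|_H^2$, and likewise for $V$.
All five statistics therefore have unbiased Monte Carlo estimators that use two forward evaluations per sample.

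\subsection{Likelihood and posterior approximation error}

For $0\le t\le\delta$, define
\[
 \Phi(t,\delta)=t\Big(1+\log\frac\delta t\Big)=\int_0^1\min\Big\{\delta,\frac{t}{1-p}\Big\}\,dp,
 \qquad \Phi(0,\delta)=0 .
\]
The integral shows that $\Phi$ is jointly concave and nondecreasing in each argument.
Also $t\le\Phi(t,\delta)\le\delta$, and $\Phi(t,\delta)=\delta$ only when $t=\delta$.

\begin{proposition}[Two-sided likelihood error]
\label{prop:main}
Fix $x$ and assume $N<\infty$. Then
\begin{equation}
 C-V\;\le\;\K\;\le\;C+\Phi(T,\Delta)\;\le\;N .
 \label{eq:main}
\end{equation}
The last inequality is strict unless $H\hat r=0$ almost surely.
If $r_x$ is also continuously differentiable and $B=\E\|S^{-1/2}(D_\psi r_x)F\|_{\rm Fro}^2$ is finite, then
\begin{equation}
 \K\le C+B\log\Big(1+\frac\Delta B\Big),
 \label{eq:deriv}
\end{equation}
where the last term is zero when $B=0$.
\end{proposition}

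The proof is in Appendices~\ref{app:shift}--\ref{app:lower}.
The hypotheses of (\ref{eq:main}) are exactly those of (\ref{eq:old}).
Inequality (\ref{eq:deriv}) is useful when some parameters are poorly identified, so that $T$ need not be small.

Now let $x\sim p_0$, and use this prior in both models.
A bar over a statistic denotes its average over $x$.
Define
\[
 \Post=2\,\E_{y\sim p_{\rm marg}}\KL\big(p_{\rm marg}(\cdot\mid y)\,\Vert\,p_{\rm UAL}(\cdot\mid y)\big).
\]

\begin{corollary}[Posterior error]
\label{cor:post}
Assume $\bar N<\infty$, with $q$ and the linearization chosen independently of $y$.
\begin{enumerate}
\item[(a)] For every prior, $\Post\le\bar C+\Phi(\bar T,\bar\Delta)\le\bar N$.
\item[(b)] Suppose $p_0$ is Gaussian with covariance $\Sigma_x$, $\bar y(x)=A_0x+b$, and $J$ does not depend on $x$.
Let $M_S=A_0\Sigma_xA_0^\top+S$ and $V_\ev=\E\|r-\E[r\mid y_\lin]\|^2_{\Sigma_e^{-1}}$, where $x$ is now random and unobserved. Then
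\[
 \Big|\Post-\E\big[r^\top(S^{-1}-M_S^{-1})r\big]\Big|\le V_\ev+\Phi(V_\ev,\bar N).
\]
\end{enumerate}
\end{corollary}

Part (a) improves the bound $\Post\le\bar N$ of \citet[Corollary~1]{sg2026}.
The leading term in (b) counts only the part of the remainder that can be mistaken for a change in the signal.

\subsection{Smooth remainders and other nuisance models}

\begin{corollary}[Polynomial and bounded-curvature remainders]
\label{cor:smooth}
Fix $x$.
\begin{enumerate}
\item[(a)] If $r_x$ is a polynomial of degree at most $k$, with $k\ge1$, then
\[
 \K\le C\Big[1+k\log\Big(1+\frac{s_{\max}^2}{k}\Big)\Big],\qquad
 |\K-C|\le\varepsilon\Big(1+\log\frac1\varepsilon\Big)N,
\]
where $\varepsilon=\min\{1,k/(1+s_{\min}^2)\}$.
\item[(b)] Let $\psi$ be scalar with variance $c>0$, and let $\psi_0=\mu$, $\Sigma_e=\sigma^2I$, and $J=j\ne0$.
Suppose $\mathcal A(x,\cdot)$ is twice continuously differentiable with $\|\partial_\psi^2\mathcal A\|\le L$.
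If $r_\perp$ is the component of $r$ orthogonal to $j$, then
\[
 \Big|\K-\frac{\E\|r_\perp\|^2}{\sigma^2}\Big|
 \le\frac{L^2c^2}{\sigma^2+c\|j\|^2}\Big[\frac74+\log\Big(1+\frac{c\|j\|^2}{\sigma^2}\Big)\Big].
\]
\end{enumerate}
\end{corollary}

In (a), the earlier bound $N$ can be as large as $C(1+s_{\max}^2)$.
For a quadratic remainder with $s_{\min}^2\ge10^4$, inequality (\ref{eq:old}) places $\K$ in $[0,N]$, while (a) gives $|\K-C|\le0.002N$.
In (b), the curvature bound of \citet{sg2026} is $\K\le3L^2c^2/(4\sigma^2)$.
Part (b) identifies the exact coefficient of $\sigma^{-2}$ and shows that the rest is $O(\log(1/\sigma))$ as $\sigma\to0$.

\begin{remark}[Non-Gaussian parameters]
\label{rem:nongauss}
Let $q$ be any law with mean $\mu$ and covariance $\Sigma_\psi$.
Couple $\psi\sim q$ with $\tilde\psi\sim\Nor(\mu,\Sigma_\psi)$, independently of $(x,e)$.
Define $y_\lin$ using $\tilde\psi$, and replace $r$ by $r_x(\psi)+J(\psi-\tilde\psi)$.
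Then (\ref{eq:main}) and Corollary~\ref{cor:post}(a) hold unchanged, because Appendix~\ref{app:proofs} does not require the remainder to be a function of the Gaussian parameters.
\end{remark}

\begin{remark}[Moment-matched likelihood]
\label{rem:slr}
For Gaussian $q$, take $\bar y$ and $J$ from the least-squares regression of $\mathcal A(x,\psi)$ on $\psi$, and let $\Omega=\Cov r$.
Let $T',\Delta'$ be the statistics (\ref{eq:stats}) computed with noise covariance $\Sigma_e+\Omega$, including in $y_\lin$. Then
\[
 2\KL\big(p_{\rm marg}(\cdot\mid x)\,\Vert\,\Nor(\bar y,S+\Omega)\big)
 \le\log\det(I+\Sigma_e^{-1}\Omega)-\big[\Delta'-\Phi(T',\Delta')\big].
\]
The first term is the bound implied by \citet{morelande2013}, and the bracket is nonnegative.
\end{remark}

Appendix~\ref{app:cor} proves both corollaries and Remark~\ref{rem:slr}.

\section{Examples and Optimality}
\label{sec:examples}

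\subsection{Three test models}

Each model has $\bar y=0$, $\Sigma_e=I$, and standard Gaussian parameters $Z$.
For $s>0$, write $\kappa=s^2/(1+s^2)$.
Appendix~\ref{app:sharp} approximates these models by smooth forward models linearized at the parameter mean.

\paragraph{Reflected response.}
Take $m=d=1$, $J=s$, and $r=b-2sZ$ with $b\in\R$.
Then $y\sim\Nor(b,1+s^2)$, so
\[
 \K=\frac{b^2}{1+s^2},\qquad C=\frac{b^2}{1+s^2}+4\kappa,\qquad V=4\kappa .
\]
The lower bound in (\ref{eq:main}) is an equality for all $s$ and $b$.

\paragraph{Flat response.}
Take $m=d=1$, $J=s$, and $r=-sZ$.
Then $y\sim\Nor(0,1)$, and
\begin{equation}
 C=B=\kappa,\qquad T=\kappa^2,\qquad \Delta/T=1+s^2,\qquad \K-C=\log(1+s^2)-2\kappa .
 \label{eq:flat}
\end{equation}
Thus $\K/C$ is unbounded, and (\ref{eq:old}) fails if $\Sigma_e$ is simply replaced by $S$.
The model also attains (\ref{eq:deriv}) to within $2B$.

\paragraph{Amplified maximum.}
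Take $m=d=n$, $J=I$, and $\ell=\sqrt{2\log n}$.
Let $r$ equal $\ell$ in the coordinate where $Z$ is largest and zero elsewhere.
Then $N=\ell^2$ and $C=\Delta=\ell^2/2$.
Appendix~\ref{app:sharp} shows that
\begin{equation}
 \K/N\to1,\qquad\text{and hence}\qquad(\K-C)/\Delta\to1,\qquad\text{as }n\to\infty .
 \label{eq:max}
\end{equation}
An improvement on (\ref{eq:old}) must therefore use information beyond $C$ and $\Delta$.

\subsection{Optimality of the correction}

\begin{proposition}[Worst-case correction]
\label{prop:sharp}
Fix $0<t\le\delta$.
Let $\Phi^\star(t,\delta)$ be the supremum of $\K-C$ over all dimensions and all models with $T\le t$ and $\Delta\le\delta$. Then
\begin{equation}
 t\max\Big\{1,\ \log\frac\delta t-2\Big\}\le\Phi^\star(t,\delta)\le t\Big(1+\log\frac\delta t\Big).
 \label{eq:sharp}
\end{equation}
The same bounds hold for the supremum of $\Post-\bar C$ over priors and models with $\bar T\le t$ and $\bar\Delta\le\delta$.
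Both statements remain true when the forward models are required to be smooth in $\psi$ and linearized at $\psi_0=\mu$.
\end{proposition}

The two sides of (\ref{eq:sharp}) agree at $t=\delta$, and their ratio tends to one as $\delta/t\to\infty$.
They always differ by at most $3t$ and by a factor of at most four.
Since $t$ and $\delta$ are arbitrary, the logarithm is needed even when the divergence is small.

\section{Conclusion and limitations}

The linearization error of UAL is determined by the remainder in the UAL precision, up to a correction controlled by its conditional variance.
This sharpens the likelihood and posterior guarantees of \citet{sg2026} under their own assumptions and supplies a lower bound.
The lower bound is informative only when $C>V$.
For posteriors, it requires a Gaussian prior and fixed sensitivity.
We have not determined $\Phi^\star(t,\delta)$ exactly for $t<\delta$.
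Our results concern exact likelihoods and posteriors, so errors introduced by a diffusion sampler need a separate analysis.

\appendix

\section{Likelihood and posterior bounds: proofs}
\label{app:proofs}

Subtracting $\bar y$ and multiplying by $\Sigma_e^{-1/2}$ preserves $\K$, $B$, and the statistics (\ref{eq:stats}).
We therefore work with
\[
 Y_0=UZ+W,\qquad Y=Y_0+\rho,\qquad S=I+UU^\top,\qquad H=I-S^{-1}.
\]
Here $Z$ and $W$ are standard Gaussian, $\rho$ is the whitened remainder, and $W$ is independent of $(Z,\rho)$.
For (\ref{eq:main}) we assume only that $\rho$ is square integrable; it need not be a function of $Z$.

\subsection{Entropy cost of an adapted shift}
\label{app:shift}

A part of the remainder that is learned early can be distributed over all later Gaussian increments.
The next lemma, modeled on \citet[Lemma~2]{emz2020}, gives the resulting cost.

\begin{lemma}[Adapted shifts]
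\label{lem:shift}
Let $\F_0\subseteq\dots\subseteq\F_{n+1}$ be $\sigma$-fields.
For $0\le k\le n$, let $\xi_k\sim\Nor(0,D_k)$ be $\F_{k+1}$-measurable and independent of $\F_k$, with $D_n\succ0$.
Let $\rho$ be square integrable and $\F_n$-measurable.
Put $\Gamma_k=D_k+\dots+D_n$, $g_k=\E[\rho\mid\F_k]$, and $g_{-1}=0$. Then
\[
 2\KL\Big(\law\Big(\rho+\sum_{k=0}^n\xi_k\Big)\,\Big\Vert\,\Nor(0,\Gamma_0)\Big)
 \le\sum_{k=0}^n\E\|g_k-g_{k-1}\|^2_{\Gamma_k^{-1}} .
\]
\end{lemma}

\begin{proof}
Set $w_k=\sum_{j=0}^k\Gamma_j^{-1}(g_j-g_{j-1})$ and $\eta_k=\xi_k+D_kw_k$.
Exchanging sums gives $\sum_kD_kw_k=\sum_j(g_j-g_{j-1})=\rho$.
Hence $\sum_k\eta_k=\rho+\sum_k\xi_k$.

Given $\F_k$, the vector $\eta_k$ has law $\Nor(D_kw_k,D_k)$.
Its divergence from $\Nor(0,D_k)$ is $\frac12\|w_k\|_{D_k}^2$, even if $D_k$ is singular.
The vectors $\eta_0,\dots,\eta_{k-1}$ are $\F_k$-measurable.
The chain rule and convexity of relative entropy therefore give
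\[
 2\KL\Big(\law(\eta_0,\dots,\eta_n)\,\Big\Vert\,\bigotimes_k\Nor(0,D_k)\Big)\le\sum_k\E\|w_k\|^2_{D_k}.
\]
Martingale increments are orthogonal, so the right side equals
\[
 \sum_j\sum_{k\ge j}\E\|\Gamma_j^{-1}(g_j-g_{j-1})\|^2_{D_k}=\sum_j\E\|g_j-g_{j-1}\|^2_{\Gamma_j^{-1}} .
\]
Data processing under summation completes the proof.
\end{proof}

We apply the lemma while revealing $Z$ gradually.
Let $R$ be a matrix with $d$ columns, and let $\beta$ be a standard Brownian motion independent of $(Z,\rho,W)$.
For $u\ge0$, define
\[
 O_u=uRZ+\beta_u,\qquad M(u)=\E\Cov(\rho\mid O_u),\qquad
 \Gamma(u)=I+U(I+uR^\top R)^{-1}U^\top .
\]
For $u>0$, the bridge $(O_v-\frac vuO_u)_{v\le u}=(\beta_v-\frac vu\beta_u)_{v\le u}$ is independent of $(Z,\rho,O_u)$.
Conditioning $(Z,\rho)$ on the path up to $u$ is thus the same as conditioning on $O_u$.
In particular, $M$ is nonincreasing in the positive semidefinite order.
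Gaussian conditioning gives $\Gamma(u)=I+\Cov(UZ\mid O_u)$.

\begin{lemma}[Integrated prediction error]
\label{lem:integral}
For $R=U$ or $R=I$,
\[
 \K\le C+\int_0^\infty\tr\Big(M(u)\,\frac{d}{du}\Gamma(u)^{-1}\Big)du .
\]
\end{lemma}

\begin{proof}
Take $0=u_0<\dots<u_{n-1}=u_*$.
Let $\F_k=\sigma(O_u:u\le u_k)$ for $k<n$, and let $\F_n=\sigma(Z,\rho,\beta)$ and $\F_{n+1}=\sigma(Z,\rho,\beta,W)$.
Set
\[
 \xi_k=\E[UZ\mid\F_{k+1}]-\E[UZ\mid\F_k]\quad(k<n),\qquad\xi_n=W.
\]
For $k<n$, the vector $\xi_k$ is jointly Gaussian with $O$ and uncorrelated with $(O_u)_{u\le u_k}$, so it is independent of $\F_k$.
Also $\sum_k\xi_k=Y_0$.
Lemma~\ref{lem:shift} applies with $\Gamma_k=\Gamma(u_k)$ for $k<n$, $\Gamma_0=S$, and $\Gamma_n=I$.

Let $M_k=\E(\rho-g_k)(\rho-g_k)^\top$.
Thus $M_{-1}=\E\rho\rho^\top$, $M_k=M(u_k)$ for $0\le k<n$, and $M_n=0$.
The second-moment matrix of $g_k-g_{k-1}$ is $M_{k-1}-M_k$.
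Summation by parts gives
\[
 \K\le\sum_{k=0}^n\tr\big(\Gamma_k^{-1}(M_{k-1}-M_k)\big)
 =C+\sum_{k=0}^{n-1}\tr\big((\Gamma_{k+1}^{-1}-\Gamma_k^{-1})M(u_k)\big).
\]
The entries of $M$ have bounded variation, and $\Gamma^{-1}$ is smooth.
As the mesh tends to zero, the terms with $k\le n-2$ therefore converge to the stated integral over $[0,u_*]$.
The remaining term is $\tr((I-\Gamma(u_*)^{-1})M(u_*))$.
It vanishes as $u_*\to\infty$, because $M$ is bounded and $\Gamma(u_*)\to I$ for both choices of $R$.
\end{proof}

\subsection{Upper bounds in Proposition~\ref{prop:main}}
\label{app:upper}

For $R=U$, the pair $(\rho,O_1)$ has the law of $(\rho,Y_0)$.
We compare every other observation time with $u=1$.

\begin{lemma}[Changing the measurement precision]
\label{lem:compare}
For $R=U$, every coordinate $i$, and every $u>0$, we have $M_{ii}(u)\le\max\{1,1/u\}\,M_{ii}(1)$.
\end{lemma}

\begin{proof}
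For $u\ge1$ this is monotonicity of $M$.
Rotate $Z$ so that $U^\top U=\diag(s_j^2)$.
Up to independent noise, $O_u$ consists of separate Gaussian observations of the $Z_j$.
After standardization, these form a standard Gaussian vector $\tilde O$ whose $j$th coordinate has squared correlation $\theta_j=us_j^2/(1+us_j^2)$ with $Z_j$.

Expand $\E[\rho_i\mid Z]=\sum_\alpha c_\alpha h_\alpha(Z)$ in orthonormal Hermite polynomials.
Mehler's formula gives $\E[h_\alpha(Z)\mid O_u]=h_\alpha(\tilde O)\prod_j\theta_j^{\alpha_j/2}$, with $0^0=1$.
Since $\rho$ and $O_u$ are conditionally independent given $Z$,
\begin{equation}
 M_{ii}(u)=\E\Var(\rho_i\mid Z)+\sum_\alpha c_\alpha^2\Big(1-\prod_j\theta_j^{\alpha_j}\Big).
 \label{eq:hermite}
\end{equation}
The first term does not depend on $u$.
Neither does a summand for which some $j$ has $\alpha_j>0$ and $s_j=0$.
In every other summand, the bracket is $\varphi(1/u)$, where
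\[
 \varphi(t)=1-\prod_{j:\alpha_j>0}(1+t/s_j^2)^{-\alpha_j}.
\]
The product is log-convex, hence convex.
So $\varphi$ is concave with $\varphi(0)=0$, which gives $\varphi(t)\le t\varphi(1)$ for $t\ge1$.
For $u\le1$, each term of (\ref{eq:hermite}) is therefore at most $1/u$ times its value at $u=1$.
\end{proof}

Rotate the measurement coordinates so that $UU^\top=\diag(\lambda_i)$.
Write $\kappa_i=\lambda_i/(1+\lambda_i)$, $a_i=\E\rho_i^2$, and $v_i=\E\Var(\rho_i\mid Y_0)$.
Then
\[
 H=\diag(\kappa_i),\qquad \Delta=\sum_i\kappa_ia_i,\qquad T=\sum_i\kappa_iv_i,\qquad M_{ii}(u)\le a_i .
\]
For both choices of $R$, the matrix $\Gamma(u)$ is diagonal, and coordinates with $\lambda_i=0$ contribute nothing to the integral in Lemma~\ref{lem:integral}.

\begin{proof}[Proof of the upper bounds in (\ref{eq:main})]
Take $R=U$.
Then $\Gamma(u)_{ii}=1+\lambda_i/(1+u\lambda_i)$, so
\[
 \Gamma(u)_{ii}^{-1}=1-\kappa_ip,\qquad p=\frac1{1+u\kappa_i}.
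\]
For $\lambda_i>0$, use $p\in(0,1)$ as the integration variable in the $i$th term.
Both $1$ and $1/u=\kappa_ip/(1-p)$ are at most $1/(1-p)$.
Lemma~\ref{lem:compare} thus gives $M_{ii}(u)\le v_i/(1-p)$.
By Lemma~\ref{lem:integral},
\[
 \K-C\le\sum_i\kappa_i\int_0^1\min\Big\{a_i,\frac{v_i}{1-p}\Big\}dp
 \le\int_0^1\min\Big\{\Delta,\frac T{1-p}\Big\}dp=\Phi(T,\Delta).
\]
Finally, $C+\Phi(T,\Delta)\le C+\Delta=N$, with equality only if $\Delta-T=\E\|\hat r\|_H^2=0$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:deriv})]
Now $\rho$ is a continuously differentiable function of $Z$.
With $b_i=\E\|\nabla\rho_i\|^2$, we have $B=\sum_ib_i/(1+\lambda_i)$.
Take $R=I$.
Then $\Gamma(u)_{ii}^{-1}=1-\kappa_ip$ with $p=(1+\lambda_i)/(1+\lambda_i+u)$.
Given $O_u$, the vector $Z$ is Gaussian with covariance $I/(1+u)$.
The Gaussian Poincar\'e inequality gives
\[
 M_{ii}(u)\le\frac{b_i}{1+u}\le\frac{b_i}u=\frac{b_i}{1+\lambda_i}\,\frac p{1-p}.
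\]
Summing as before and using $\kappa_i\le1$,
\[
 \K-C\le\int_0^1\min\Big\{\Delta,\frac{Bp}{1-p}\Big\}dp=B\log\Big(1+\frac\Delta B\Big).
\]
For $B>0$, the last integral is evaluated by splitting at $p=\Delta/(B+\Delta)$.
\end{proof}

\subsection{Lower bound in Proposition~\ref{prop:main}}
\label{app:lower}

Write $\MI$ for mutual information and $\mmse(X\mid Y)=\E\|X-\E[X\mid Y]\|^2$.
We use the following identities \citep{gsv2005,payaro2009}.
Let $X$ be a bounded random vector and $G$ an independent standard Gaussian vector.
Put $Y^\gamma=(\sqrt{\gamma_i}X_i+G_i)_i$.
When all $\gamma_i>0$,
\begin{equation}
 \partial_{\gamma_i}\MI(X;Y^\gamma)=\tfrac12\E\Var(X_i\mid Y^\gamma),\qquad
 \partial_{\gamma_i}\partial_{\gamma_j}\MI(X;Y^\gamma)=-\tfrac12\E\big[\Cov(X_i,X_j\mid Y^\gamma)^2\big].
 \label{eq:immse}
\end{equation}
The Hessian is negative semidefinite by the Schur product theorem.

\begin{lemma}[Comparison of two channels]
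\label{lem:tangent}
Let $X_0,X_1\in\R^m$ be jointly distributed and square integrable.
Let $W$ be an independent standard Gaussian vector, and put $Y_j=X_j+W$. Then
\[
 2\MI(X_1;Y_1)-2\MI(X_0;Y_0)\le\mmse(X_1\mid Y_0)-\mmse(X_0\mid Y_0).
\]
\end{lemma}

\begin{proof}
First let $X=(X_0,X_1)$ be bounded.
Let $\gamma(t)$ equal $1-t$ on the first block and $t$ on the second, and put $f(t)=\MI(X;Y^{\gamma(t)})$.
Then $f(j)=\MI(X_j;Y_j)$ for $j=0,1$.
By (\ref{eq:immse}), $f$ is concave on $(0,1)$ and
\[
 2f'(t)=\mmse(X_1\mid Y^{\gamma(t)})-\mmse(X_0\mid Y^{\gamma(t)}).
\]
The conditional law of $X$ is its prior reweighted by $\exp\sum_i(\sqrt{\gamma_i}\,Y_i^\gamma x_i-\gamma_ix_i^2/2)$.
By dominated convergence, $f$ and both mean squared errors are continuous on $[0,1]$.
The tangent inequality $f(1)-f(0)\le f'(0+)$ is the claim.

In general, apply the bounded case conditionally on $E_n=\{\|X\|\le n\}$, whose probability $p_n$ tends to one.
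The conditioned value of $\mmse(X_j\mid Y_0)$ is
\[
 \frac1{p_n}\E\bigg[\|X_j\|^2\mathbf 1_{E_n}-\frac{\|\E[X_j\mathbf 1_{E_n}\mid Y_0]\|^2}{\Pr(E_n\mid Y_0)}\bigg].
\]
By Cauchy--Schwarz, the fraction is at most $\E[\|X_j\|^2\mid Y_0]$.
Dominated convergence shows that the expression tends to $\mmse(X_j\mid Y_0)$.

Let $\MI_{j,n}$ be the conditioned mutual information of $X_j$ and $Y_j$.
Conditioning reduces the entropy of $Y_j$, so $p_n\MI_{j,n}\le\MI(X_j;Y_j\mid\mathbf 1_{E_n})\le\MI(X_j;Y_j)$.
Lower semicontinuity of mutual information gives $\liminf_n\MI_{j,n}\ge\MI(X_j;Y_j)$.
All four terms therefore converge.
\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{eq:main})]
Take $X_0=UZ$ and $X_1=UZ+\rho$, so that $Y_1=Y$.
The differential entropy of $Y$ is $\MI(X_1;Y)+\frac m2(1+\log2\pi)$.
Also
\[
 \E\|Y\|^2_{S^{-1}}=m+C+2\E[\rho^\top S^{-1}X_0],\qquad 2\MI(X_0;Y_0)=\log\det S .
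\]
Subtracting the entropy of $Y$ from its cross entropy with $\Nor(0,S)$ gives
\begin{equation}
 \K=C+2\E[\rho^\top S^{-1}X_0]-2\big(\MI(X_1;Y)-\MI(X_0;Y_0)\big).
 \label{eq:identity}
\end{equation}
Since $\E[X_0\mid Y_0]=HY_0$, the error in estimating $X_0$ is $S^{-1}X_0-HW$.
It is orthogonal to functions of $Y_0$, and $W$ is independent of $\rho$.
Hence
\[
 \mmse(X_1\mid Y_0)-\mmse(X_0\mid Y_0)=V+2\E[\rho^\top S^{-1}X_0].
\]
Lemma~\ref{lem:tangent} and (\ref{eq:identity}) now give $\K\ge C-V$.
\end{proof}

\subsection{Posterior error and smooth remainders}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
Let $\K_\ev$ be twice the divergence between the two measurement laws after averaging over $x$.
As in \citet{sg2026}, the chain rule gives
\begin{equation}
 \Post=\bar\K-\K_\ev .
 \label{eq:chain}
\end{equation}
Proposition~\ref{prop:main} and concavity of $\Phi$ give $-\bar V\le\bar\K-\bar C\le\Phi(\bar T,\bar\Delta)$.
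Part (a) follows because $\K_\ev\ge0$.

For (b), observing $x$ can only reduce prediction error, so $\bar T\le\bar V\le V_\ev\le\bar N$.
Thus $\bar\K-\bar C$ lies in $[-V_\ev,\Phi(V_\ev,\bar N)]$.
Now apply Proposition~\ref{prop:main} with the Gaussian pair $(x,\psi)$ as the parameter.
The linearized measurement then has covariance $M_S$, so $\K_\ev-\E\|r\|^2_{M_S^{-1}}$ lies in the same interval.
Subtract the two estimates and use (\ref{eq:chain}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
(a) The Hermite expansion of a polynomial of degree at most $k$ gives $b_i\le ka_i$.
Since $C=\sum_ia_i/(1+\lambda_i)$, we get $B\le kC$ and $\Delta\le s_{\max}^2C$.
The right side of (\ref{eq:deriv}) is nondecreasing in $B$ and $\Delta$, which proves the first bound.
At $u=1$ and for $|\alpha|\le k$, the bracket in (\ref{eq:hermite}) is at most $\min\{1,\sum_j\alpha_j(1-\theta_j)\}\le\varepsilon$.
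Hence $T\le V\le\varepsilon N$, and both corrections in (\ref{eq:main}) are at most $\Phi(\varepsilon N,N)$.

(b) Put $s^2=c\|j\|^2/\sigma^2$ and $v=L^2c^2/(\sigma^2(1+s^2))$.
Taylor's theorem gives $\|\partial_\psi r\|\le L|\psi-\mu|$ and $\|r\|\le L|\psi-\mu|^2/2$.
Given $y_\lin$, the parameter is Gaussian with variance $c/(1+s^2)$, so the Poincar\'e inequality gives $V\le v$.
The Gaussian fourth moment gives $N\le\frac34v(1+s^2)$.
By (\ref{eq:main}),
\[
 |\K-C|\le\Phi\big(v,v(1+s^2)\big)=v\big(1+\log(1+s^2)\big).
\]
The matrix $S^{-1}$ acts as $\sigma^{-2}$ orthogonally to $j$ and as $\sigma^{-2}/(1+s^2)$ along $j$.
Therefore $0\le C-\sigma^{-2}\E\|r_\perp\|^2\le N/(1+s^2)\le\frac34v$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:slr}]
Whiten by $\Sigma'=\Sigma_e+\Omega$.
Repeat the upper-bound proof with the shifts and reference laws that correspond to noise covariance $\Sigma'$.
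The only difference is that the actual last increment $\xi_n$ has covariance $\Sigma'^{-1/2}\Sigma_e\Sigma'^{-1/2}$, while its reference covariance is $D_n=I$.
In the last step of the chain rule, twice the divergence gains the term
\[
 \tr(\Sigma'^{-1}\Sigma_e)-m+\log\det(\Sigma_e^{-1}\Sigma')
 =\log\det(I+\Sigma_e^{-1}\Omega)-\tr(\Sigma'^{-1}\Omega).
\]
Because $\E r=0$, the last trace is $N'=C'+\Delta'$.
Adding this term to $C'+\Phi(T',\Delta')$ gives the result.
\end{proof}

\section{Optimality analysis}
\label{app:sharp}

\subsection{The amplified maximum}

We prove (\ref{eq:max}).
Let $P$ be the law of $Y$, and let $Q=\Nor(0,2I)$.
Fix $0<\eta<1/2$ and let $E=\{y:\max_iy_i\ge(2-\eta)\ell\}$.
At the index $i^*$ maximizing $Z_i$, we have $Y_{i^*}=\max_iZ_i+\ell+W_{i^*}$.
Here $W_{i^*}$ is standard Gaussian and $\max_iZ_i/\ell\to1$ in probability, so $P(E)\to1$.
A union bound gives $Q(E)\le n\exp(-(2-\eta)^2\ell^2/4)$.
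By data processing and $\log n=\ell^2/2$,
\[
 \K\ge2P(E)\log\frac1{Q(E)}-2\log2\ge\Big(\frac{(2-\eta)^2}2-1-o(1)\Big)\ell^2 .
\]
Letting $\eta\to0$ gives $\liminf\K/\ell^2\ge1$.
Since $\K\le N=\ell^2$, this proves (\ref{eq:max}).

\subsection{Rescaling and smoothing a model}

Call $(\K,C,\Delta,V,T)$ the \emph{profile} of a model.
In this subsection, remainders are functions of the standard Gaussian parameters.

\begin{lemma}[Attainable profiles]
\label{lem:scale}
Every positive multiple of a profile is a limit of profiles of smooth forward models linearized at the parameter mean.
\end{lemma}

\begin{proof}
Taking $n$ independent copies of a model multiplies its profile by $n$.

To multiply by $p\in(0,1)$, append a parameter $Z_0$ and a measurement $s_0Z_0+W_0$ with zero remainder.
Let $E=\{Z_0\le z_p\}$ have probability $p$, and replace $\rho$ by $\mathbf 1_E\rho$.
This multiplies $C$ and $\Delta$ by $p$.
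Let $\pi=\Pr(E\mid s_0Z_0+W_0)$ and $\hat\rho=\E[\rho\mid Y_0]$.
The new predicted remainder is $\pi\hat\rho$, so
\[
 V_{\rm new}=pN-\E[\pi^2]\,\E\|\hat\rho\|^2,\qquad
 T_{\rm new}=p\Delta-\E[\pi^2]\,\E\|\hat\rho\|_H^2 .
\]
Let $P$ and $Q$ be the original laws of $Y$ and $Y_0$.
Conditioning on the appended measurement gives $\K_{\rm new}=\E g(\pi)$, where $g(a)=2\KL(aP+(1-a)Q\,\Vert\,Q)$.
The function $g$ is finite, convex, and lower semicontinuous on $[0,1]$, hence continuous.
It has $g(0)=0$ and $g(1)=\K$.
As $s_0\to\infty$, we have $\pi\to\mathbf 1_E$ in $L^2$, so the new profile tends to $p$ times the original.
The two operations together give every positive multiple.

It remains to smooth a given model.
Smooth functions with compact support in $\R^d\setminus\{0\}$ are dense in Gaussian $L^2$.
Any such function $\rho$ is the Taylor remainder at zero of the smooth model $z\mapsto Uz+\rho(z)$.
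For fixed $U$, the quantities $C,\Delta,V,T$ are continuous in $\rho\in L^2$.
The divergence $\K$ is lower semicontinuous, because $L^2$ convergence implies weak convergence of the law of $Y$.
It is upper semicontinuous by (\ref{eq:identity}) and lower semicontinuity of mutual information.
The whole profile is therefore continuous in $\rho$.
\end{proof}

\subsection{Worst-case likelihood and posterior error}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The upper bounds follow from Proposition~\ref{prop:main}, Corollary~\ref{cor:post}(a), and monotonicity of $\Phi$.

For the lower bounds, fix $\eta\in(0,1)$.
Multiply the profile of the amplified-maximum model by $(1-\eta)t/\Delta$.
Since $T\le\Delta$ and $t\le\delta$, the result satisfies both constraints strictly.
Lemma~\ref{lem:scale} and (\ref{eq:max}) give $\Phi^\star\ge(1-\eta)t$.

If $\log(\delta/t)>3$, take the flat response with $1+s^2=\delta/t$, and multiply its profile by $(1-\eta)t/T$.
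Both constraints again hold strictly.
Lemma~\ref{lem:scale} and (\ref{eq:flat}) give
\[
 \Phi^\star\ge(1-\eta)\,t\,\frac{\log(\delta/t)-2\kappa}{\kappa^2}\ge(1-\eta)\,t\Big(\log\frac\delta t-2\Big).
\]
Letting $\eta\to0$ proves (\ref{eq:sharp}), using only smooth models linearized at the mean.

For the posterior, start from any one of these models, with exact law $P$ and linearized law $Q$.
Take $n$ independent blocks of parameters and measurements, and let $x$ be uniform on $\{1,\dots,n\}$.
Use the nonlinear model in block $x$ and its linearization in all other blocks.
Every value of $x$ then has the original profile.

After averaging over $x$, the UAL measurement law is $Q^{\otimes n}$.
The exact law has density $\bar L_n=n^{-1}\sum_iL_i$ relative to it, where $L_i=(dP/dQ)(y_i)$.
With $\phi(a)=a\log a-a+1\ge0$, we get $\K_\ev=2\E_{Q^{\otimes n}}\phi(\bar L_n)$.
By the law of large numbers, $\phi(\bar L_n)\to0$ in probability.
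By symmetry $\bar L_n=\E[L_1\mid\bar L_n]$, so Jensen's inequality gives $\phi(\bar L_n)\le\E[\phi(L_1)\mid\bar L_n]$.
Since $\E\phi(L_1)=\KL(P\Vert Q)<\infty$, the sequence $\phi(\bar L_n)$ is uniformly integrable.
Hence $\K_\ev\to0$, and (\ref{eq:chain}) gives $\Post-\bar C\to\K-C$.
The lower bound in (\ref{eq:sharp}) therefore holds for the posterior as well.
\end{proof}

\end{document}
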